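# Exact Bayesian frequentist bounds in any norm, with nearly the Bayesian radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimate of a function or of a dynamical system is normally used together with an error bound: an interval for one value, a band, or a ball in a system norm. The Bayesian frequentist bounds of Baggio, Carè, Scampicchio and Pillonetto have exact coverage when some distributions in a linear model are known and the others are only symmetric. They are unions of ellipsoids, however, and we show that the intervals and bands extracted from them diverge as the prediction grid is refined. Under the same assumption, we construct a single ball with exact coverage in any prescribed seminorm. This gives exact pointwise intervals, and exact bands over a continuum, for Gaussian process regression with unknown symmetric noise. If the nominal Gaussian model is true, the expected radius is at most $1+o(1)$ times the Bayesian radius as the largest leverage tends to zero, uniformly in the dimension, the kernel and the seminorm. For Gaussian priors, we also locate, within a factor of about two, the leverage beyond which no valid method can stay comparable to the Bayesian ball.

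*Key words:* finite sample system identification; uncertainty quantification; Gaussian regression; sign-perturbed sums; simultaneous bands

## 1 Introduction

Suppose that a function $f$ is observed through $y_t=f(x_t)+\nu_t$, $t=1,\dots,n$, and is estimated by

$$\hat f=\arg\min_{f\in\mathcal H}\ \sum_{t=1}^n (y_t-f(x_t))^2+\|f\|_{\mathcal H}^2, \tag{1}$$

where $\mathcal H$ is a reproducing kernel Hilbert space. If $f$ is a Gaussian process with the corresponding kernel and the noise is standard Gaussian, then (1) is the posterior mean, and the posterior supplies exact intervals and bands. The noise is seldom known this well.

One line of work derives bands from concentration inequalities, assuming Gaussian noise [16] or known bounds on the noise and on $\|f\|_{\mathcal H}$ [24]. Envelopes for band-limited functions are built in [7]. These results bound the coverage from below. A second line is the sign-perturbed sums (SPS) method [6], which has exact coverage for a deterministic finite-dimensional parameter under symmetric noise. Size bounds for SPS and for the conservative ellipsoids enclosing its ridge version appear in [22,23]. They grow with the dimension.

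Baggio et al. [3] extended SPS to random parameters. Their Bayesian frequentist bounds (BFB) exploit whichever distributions are known and require only symmetry of the rest. Three limitations remain.

- **BFB-L1.** Exactness holds for a union of ellipsoids in the whole parameter space. It is lost on passing to an interval, a band or a norm ball.
- **BFB-L2.** In kernel regression, the resulting interval at any fixed input diverges as the prediction grid is refined (Proposition 1).
- **BFB-L3.** No result compares the size of the region, under unknown noise, with that of the Bayesian region.

Parts of these problems are solved in other models. Intervals for one coefficient can be built from independent unbiased or median-unbiased block statistics [9,10,13]. For the common mean of symmetric vectors, Zinovev [26], building on [2], obtains a conservative and asymptotically efficient ball in any seminorm. These methods do not apply to (1). Regularized estimates from different blocks of data share a smoothing error, which their spread does not reveal.

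This paper removes the three limitations. Theorem 1 gives an exact ball in any seminorm under the assumption of [3]. Theorem 2 compares its radius with the Bayesian radius, with no dependence on the dimension, and Theorem 3 is a converse. Corollary 1 gives what are, to our knowledge, the first exact bands over a continuum for Gaussian process regression with unknown symmetric noise.

The new device is a symmetrization of the prior. Simulated draws are added to the block estimates in a Hadamard pattern, so that changing the signs of the errors only permutes the true draw and the simulated ones. The other ingredients have precedents: block estimates with reweighted data [17,25], randomized prior functions [20], and balanced groups of sign changes [10,12]. For a Gaussian prior, the symmetrization amounts to data thinning [19] applied to the prior mean. The blocks are chosen using the solution of the Kadison–Singer problem [14,18].

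Section 2 states the problem, and Section 3 reviews BFB and explains the new idea. Section 4 contains the algorithm and the coverage theorem. Section 5 studies size, and Section 6 gives applications. Proofs are in the Appendix.

## 2 Problem statement

We use the model of [3],

$$y=A\theta^0+B\nu,\qquad \theta^0=\mu+C\omega,$$

where $y\in\mathbb R^n$, $\theta^0\in\mathbb R^m$, the quantities $A,B,C,\mu$ are known, and $B,C$ are invertible. Equivalently,

$$z=\Omega\theta^0+\epsilon,\qquad \Omega=\begin{bmatrix}B^{-1}A\\ C^{-1}\end{bmatrix},\quad z=\begin{bmatrix}B^{-1}y\\ C^{-1}\mu\end{bmatrix},\quad \epsilon=\begin{bmatrix}\nu\\-\omega\end{bmatrix}. \tag{2}$$

**Assumption 1** *The components of $\epsilon$ are independent, and their indices are split into sets $\mathcal A$ and $\mathcal B$. The law of $\epsilon_t$ is known if $t\in\mathcal A$. It is unknown and symmetric about zero if $t\in\mathcal B$.*

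No densities or moments are required. We write $\Omega_S$ and $z_S$ for the rows indexed by $S$, and $|\cdot|$ for the Euclidean or operator norm. The regularized estimate and the leverages are

$$\hat\theta=P\Omega^\top z,\qquad h_t=\Omega_tP\Omega_t^\top,\qquad\text{where } P=(\Omega^\top\Omega)^{-1}.$$

Throughout, $h>0$ is an upper bound on $h_t$ for $t\in\mathcal B$.

The user chooses $\alpha\in(0,1/2]$ and a nonzero seminorm $\|\cdot\|$. A ball for $|c^\top\theta|$ is an interval for $c^\top\theta^0$, a ball for $\max_i|\theta_i|/w_i$ is a band, and a ball for $|\Omega\theta|$ is an ellipsoid. We seek a ball that contains $\theta^0$ with probability exactly $1-\alpha$. As in [3], the probability is over the parameter, the noise and the randomization of the algorithm.

To measure size, let $G\sim\mathcal N(0,P)$ and

$$r_\alpha=\min\{r:\ \mathbb P(\|G\|>r)\le\alpha\}. \tag{3}$$

If $\epsilon\sim\mathcal N(0,I)$, the posterior is $\mathcal N(\hat\theta,P)$. Then $r_\alpha$ is the radius of the smallest ball of posterior probability $1-\alpha$. We call it the *Bayesian radius*.

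## 3 Overview of BFB and the new bounds

*Fact 1 ([3], Theorem 1).* When $1/\alpha$ is an integer, the BFB region is a union of $1/\alpha-1$ convex sets, contains $\hat\theta$ if non-empty, and has coverage $1-\alpha$.

BFB tests all $m$ coordinates together, so even directions that do not affect the target enlarge its interval.

**Proposition 1** *Let $\epsilon_{\mathcal A}$ be standard Gaussian, $d_{\mathcal A}=\sum_{t\in\mathcal A}h_t$ and $c\ne0$. With probability at least $1-2e^{-d_{\mathcal A}/16}$, the values of $c^\top\theta$ over the BFB region cover the interval*

$$c^\top\hat\theta\pm\sqrt{d_{\mathcal A}/2}\,\sqrt{c^\top Pc}.$$

*If the prior is known, then $d_{\mathcal A}\ge m-n$.*

In the Gaussian kernel example of [3], $m=500$ and $n=100$. The half-width is then at least 14 nominal posterior standard deviations, and this lower bound grows like $\sqrt m$.

Now split the data into $k$ blocks and estimate $\theta^0$ from each. The errors are dependent, because all of them involve $\zeta^0:=\epsilon_{\mathcal A}$. We cannot observe $\zeta^0$, but we can draw copies $\zeta^1,\dots,\zeta^{k-1}$ and arrange that block $j$ sees

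$$\zeta^0+H_{j1}\zeta^1+\dots+H_{j,k-1}\zeta^{k-1}$$

in its place, where $H$ is a Hadamard matrix. For $k=2$, the blocks see $\zeta^0+\zeta^1$ and $\zeta^0-\zeta^1$. Negating the second has the same effect as exchanging $\zeta^0$ and $\zeta^1$, so the joint law is unchanged, even for a skewed prior. Moreover, the added terms sum to zero over the blocks. They therefore nearly cancel in the average estimate when the blocks are similarly informative.

## 4 Exact bounds in any seminorm

The algorithm uses a $k\times k$ matrix $H$ with columns $H_0=\mathbf 1,H_1,\dots,H_{k-1}$ and $H^\top H=kI$. It also uses a group $\mathcal G\subseteq\{\pm1\}^k$ under entrywise multiplication, with uniform probability $\lambda$. There are two variants.

- **Variant I** (arbitrary known laws). Here $k\ge1/\alpha$ is a power of two, $H$ is the Sylvester–Hadamard matrix, and $\mathcal G$ is the set of its columns.
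- **Variant II** (centred Gaussian known laws). Here $k\ge k_\alpha:=\lceil\log_2(2/\alpha)\rceil$, $H$ is any matrix as above, and $\mathcal G=\{\pm1\}^k$.

**Algorithm 1** (region of probability $1-\alpha$)

1. Fix a partition $\mathcal B_1,\dots,\mathcal B_k$ of $\mathcal B$ without using $y$.
2. Independently of the data and of each other, draw copies $\zeta^1,\dots,\zeta^{k-1}$ of $\epsilon_{\mathcal A}$ and a uniform variable $U\in(0,1)$.
3. For $j=1,\dots,k$, compute
$$\begin{aligned}P_j&=\big(\Omega_{\mathcal A}^\top\Omega_{\mathcal A}+k\,\Omega_{\mathcal B_j}^\top\Omega_{\mathcal B_j}\big)^{-1},\\ T_j&=P_j\Big[\Omega_{\mathcal A}^\top\Big(z_{\mathcal A}+\sum_{i=1}^{k-1}H_{ji}\zeta^i\Big)+k\,\Omega_{\mathcal B_j}^\top z_{\mathcal B_j}\Big].\end{aligned} \tag{4}$$
4. With $Z_s(\theta)=\|k^{-1}\sum_js_j(T_j-\theta)\|$, set
$$p(\theta)=\lambda\{s:Z_s(\theta)>Z_{\mathbf 1}(\theta)\}+U\,\lambda\{s:Z_s(\theta)=Z_{\mathbf 1}(\theta)\}.$$
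5. Return $\Theta=\{\theta:p(\theta)>\alpha\}$.

The inverses in (4) exist whenever the prior is known. Remark 1 covers the singular case. The centre of the region is $\bar T=k^{-1}\sum_jT_j$. Its radius is $\rho=\sup_{\theta\in\Theta}\|\theta-\bar T\|$, with $\rho=0$ if $\Theta$ is empty.

**Theorem 1 (Exact inclusion probability)** *Under Assumption 1, for every seminorm and both variants,*

$$\mathbb P(\theta^0\in\Theta)=1-\alpha.$$

*(a) In Variant I, $\Theta$ is an open or closed ball centred at $\bar T$. Its radius is the $q$-th largest of the numbers*

$$D_i=\Big\|k^{-1}\sum_jH_{ji}T_j\Big\|,\quad i=1,\dots,k-1,$$

*where $q=\lfloor\alpha k-U\rfloor+1$. Moreover, for all $R\ge0$,*

$$\mathbb P(\rho>R)\le\frac2\alpha\,\mathbb P(\|\bar T-\theta^0\|>R). \tag{5}$$

*(b) In Variant II, $\Theta$ is star-shaped about $\bar T$ if non-empty, and $\rho\le\max_j\|T_j-\bar T\|$. For the seminorm $|c^\top\theta|$, it is an interval for $c^\top\theta^0$.*

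Variant I thus needs $k$ regularized regressions, $k-1$ norm evaluations and a sort. By (5), its median radius is at most the $(1-\alpha/4)$-quantile of the actual error, whatever the noise. Variant II needs exponentially fewer blocks, but involves $2^k$ sign vectors.

**Remark 1** If some matrix inverted in (4) is singular, let $V$ be the sum of the kernels. Use pseudoinverses and the seminorm $\inf_{v\in V}\|\theta+v\|$. The error formula (8) below then holds modulo $V$, and the proof of Theorem 1 is unchanged. Hence no rank condition is needed for an exact convex region, although that region is unbounded along $V$.

**Remark 2** Unlike BFB, the region is not guaranteed to contain $\hat\theta$. If $\epsilon$ has a density, adjoining $\hat\theta$ leaves the coverage unchanged. If $\epsilon$ has zero mean and identity covariance, (8) gives $\operatorname{Cov}(\bar T-\hat\theta)=k^{-1}\sum_jP_j-P$. For the partition of Lemma 2(b), this is at most $288\,khP$.

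## 5 Size of the bounds

Suppose the nominal Gaussian model is true, while the algorithm uses only symmetry on $\mathcal B$. The next theorem bounds the cost of that ignorance.

**Theorem 2 (Comparison with the Bayesian radius)** *Let $\epsilon\sim\mathcal N(0,I)$. The following bounds hold for all seminorms, with partitions that depend only on $\Omega,\mathcal B,h$ and $k$.*

*(a) If $k$ is allowed in the variant and $kh<1/2$, there is a partition for which*

$$\frac{\mathbb E\rho}{r_\alpha}\le\frac{1+k\alpha/\ln(1/\alpha)}{\sqrt{1-kh}-\sqrt{kh}}\times\begin{cases}1&\text{in Variant I},\\ \sqrt k&\text{in Variant II}.\end{cases}$$

*(b) There are universal constants $c_0,c_1>0$ with the following property. Put $x=h/\alpha$ in Variant I and $x=h\ln(2/\alpha)$ in Variant II. If $x\le c_0$, there are $k=k(h,\alpha)$ and a partition for which*

$$\frac{\mathbb E\rho}{r_\alpha}\le\begin{cases}1+c_1x^{1/4}\sqrt{\ln(1/x)}&\text{in Variant I},\\ 1+c_1x^{1/3}\ln(1/x)&\text{in Variant II}.\end{cases}$$

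For example, take $\alpha=0.05$, $k=32$ and $h=10^{-3}$. Part (a) gives an exact 95% ball with $\mathbb E\rho<2r_\alpha$, in every norm and dimension.

The partition in (a) comes from an existence argument. The one in (b) consists of $k-1$ Kadison–Singer halvings, a problem that has deterministic polynomial-time algorithms for rational inputs [8,11]. Coverage does not depend on the quality of the partition.

Part (b) follows from a bound that also applies to other noises, such as uniform ones or Gaussians with unknown and unequal variances.

**Proposition 2 (Adaptation to the actual noise)** *Under Assumption 1, suppose that each $\epsilon_t$ is distributed as an $L$-Lipschitz function of a standard Gaussian variable, and that $P_j\preceq\kappa P$ for all $j$. Let $\delta\in(0,1]$, $\beta=\alpha\delta/8$, $\sigma=\max_{|v|=1}\|P^{1/2}v\|$, and*

$$b=\frac1{\sqrt{\beta k}}\ \text{ in Variant I},\qquad b=\sqrt{\frac{2\ln(2/\beta)}k}\ \text{ in Variant II}.$$

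*If $b<1$ and $\mathbb P(\|\bar T-\theta^0\|>R)\le\alpha(1-\delta/2)$, then*

$$(1-b)\,\mathbb E\rho\le R+b\,\mathbb E\|\bar T-\theta^0\|+bL\sigma\sqrt{2\kappa\ln(4/\delta)}. \tag{6}$$

A restriction on the leverages is unavoidable, even for conservative methods.

**Theorem 3 (Necessity of small leverage)** *Let $n=k_\alpha-1$ and $y_t=\theta^0+\nu_t$, with known prior $\theta^0\sim\mathcal N(0,\tau^2)$. Let $I(y)\subseteq\mathbb R$ be a jointly measurable, possibly randomized set with coverage at least $1-\alpha$ for all independent symmetric noises. Under standard Gaussian noise, its expected length is at least*

$$(1-\alpha2^{n-1})^2\,\tau>0.$$

In this model the noise leverages are below $1/n$, and $r_\alpha$ stays bounded as $\tau\to\infty$. Thus, for Gaussian priors, no valid method keeps its expected radius within a fixed multiple of $r_\alpha$ over all models with $h=1/(k_\alpha-1)$. Variant II does so for each $h<1/(2k_\alpha)$. At the 95% level, the threshold lies between $1/12$ and $1/5$.

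## 6 Kernel regression and system identification

Let $\mathcal X$ be a compact metric space and $f$ a centred Gaussian process with continuous paths and kernel $K$. Observe $y_t=f(x_t)+\nu_t$ at fixed inputs, with noises that are symmetric and independent of each other and of $f$. For a continuous weight $w>0$, put $\|u\|=\sup_{x}|u(x)|/w(x)$.

Let $X_j$ and $y_{(j)}$ be the inputs and outputs of block $j$. Draw independent prior paths $f^1,\dots,f^{k-1}$. Then (4) becomes

$$T_j=\mu_j+S_j\big(y_{(j)}-\mu_j(X_j)\big), \tag{7}$$

where $\mu_j=-\sum_{i\ge1}H_{ji}f^i$ and $S_j=K(\cdot,X_j)\big(K(X_j,X_j)+I/k\big)^{-1}$.

Let $G$ be the centred posterior process under standard Gaussian noise. Define $r_\alpha$ by (3), and let $h\ge\max_t\operatorname{Var}G(x_t)$.

**Corollary 1** *Theorems 1 and 2 hold for (7). In particular, Variant I gives a band $\bar T\pm\rho w$ that contains $f$ on all of $\mathcal X$ with probability exactly $1-\alpha$, with boundary cases decided by Algorithm 1.*

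*If the inputs visit every non-empty open set infinitely often, one can take $h\to0$ as $n\to\infty$. Under standard Gaussian noise, suitable blocks then give $\mathbb E\rho\le(1+o(1))\,r_\alpha$.*

No smoothness of $K$ beyond path continuity is needed.

For system identification, let $\theta^0$ be an impulse response with a known prior and take $\|\theta\|=\max_{|\xi|=1}|\sum_i\theta_i\xi^{-i}|$. Theorem 1 then gives an $\mathcal H_\infty$ ball with exact coverage, which is the additive uncertainty set used in robust control.

## 7 Conclusions

The assumption under which BFB gives an exact union of ellipsoids also gives an exact ball in any seminorm, including on function spaces. When leverages are small and the nominal model is true, protection against all symmetric noises costs a vanishing fraction of the Bayesian radius.

As in Theorem 1 of [3], coverage is averaged over the prior and relies on the laws declared known. We do not claim that the exponents in Theorem 2(b) are optimal. It remains open whether a logarithmic number of blocks can give an exact ball of comparable size for an arbitrary known prior.

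## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6, 1955.

[2] S. Arlot, G. Blanchard, and E. Roquain. Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *Ann. Statist.*, 38, 2010.

[3] G. Baggio, A. Carè, A. Scampicchio, and G. Pillonetto. Bayesian frequentist bounds for machine learning and system identification. *Automatica*, 146:110599, 2022.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] M. Bownik, P. Casazza, A. W. Marcus, and D. Speegle. Improved bounds in Weaver and Feichtinger conjectures. arXiv:1508.07353.

[6] B. Cs. Csáji, M. C. Campi, and E. Weyer. Sign-perturbed sums: A new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models. *IEEE Trans. Signal Process.*, 63, 2015.

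[7] B. Cs. Csáji and B. Horváth. MiNCE: Nonparametric, strongly consistent confidence envelopes for band-limited functions and their smoothed spectra. arXiv:2609.09436, 2026.

[8] E. Ezeunala and H. Jiang. Kadison–Singer in deterministic polynomial time. arXiv:2609.17266, 2026.

[9] S. M. S. Halkiewicz. Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839, 2026.

[10] J. A. Hartigan. Using subsample values as typical values. *J. Amer. Statist. Assoc.*, 64, 1969.

[11] A. Jadbabaie, A. Saberi, and S. Sra. Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time. arXiv:2609.23855, 2026.

[12] N. W. Koning and J. Hemerik. More efficient exact group invariance testing: using a representative subgroup. *Biometrika*, 111, 2024.

[13] A. K. Kuchibhotla, S. Balakrishnan, and L. Wasserman. The HulC: confidence regions from convex hulls. *J. R. Stat. Soc. B*, 86, 2024.

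[14] R. Kyng, K. Luh, and Z. Song. Four deviations suffice for rank 1 matrices. *Adv. Math.*, 375, 2020.

[15] R. Latała and K. Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.*, 27, 1999.

[16] A. Lederer, J. Umlauft, and S. Hirche. Uniform error bounds for Gaussian process regression with application to safe control. *NeurIPS*, 2019.

[17] C. Li, S. Srivastava, and D. B. Dunson. Simple, scalable and accurate posterior interval estimation. *Biometrika*, 104, 2017.

[18] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182, 2015.

[19] A. Neufeld, A. Dharamshi, L. L. Gao, and D. Witten. Data thinning for convolution-closed distributions. *J. Mach. Learn. Res.*, 25, 2024.

[20] I. Osband, J. Aslanides, and A. Cassirer. Randomized prior functions for deep reinforcement learning. *NeurIPS*, 2018.

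[21] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

[22] Sz. Szentpéteri and B. Cs. Csáji. Sample complexity of the sign-perturbed sums method. arXiv:2409.01243, 2024.

[23] Sz. Szentpéteri and B. Cs. Csáji. Distribution-free confidence ellipsoids for ridge regression with PAC bounds. arXiv:2601.13436, 2026.

[24] J. Teutsch, O. Molodchyk, M. Leibold, T. Faulwasser, and A. Lederer. On uniform error bounds for kernel regression under non-Gaussian noise. arXiv:2605.09757, 2026.

[25] Y. Zhang, J. Duchi, and M. Wainwright. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *J. Mach. Learn. Res.*, 16, 2015.

[26] R. Zinovev. Confidence regions for a mean from sign-flipped residuals. arXiv:2611.40514, 2026.

## 8 Appendix

We use three standard facts. Here $X$ is a centred Gaussian vector, $W$ is a closed symmetric convex set, and $g\sim\mathcal N(0,1)$.

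- **Anderson's inequality [1].** $\mathbb P(X+v\in W)\le\mathbb P(X\in W)$ for every $v$. Consequently, enlarging the covariance of $X$ cannot increase $\mathbb P(X\in W)$.
- **The S-inequality [15].** If $\mathbb P(X\in W)=\mathbb P(|g|\le a)$, then $\mathbb P(X\in uW)\ge\mathbb P(|g|\le ua)$ for $u\ge1$.
- **Gaussian concentration [4].** A 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb P(F\le\mathbb EF-u)\le e^{-u^2/2}$ for $u\ge0$.

### 8.1 Proof of Proposition 1

The matrix $\Pi=\Omega P\Omega^\top$ is an orthogonal projection of rank $m$ with diagonal $(h_t)$. Hence $d_{\mathcal A}\ge m-|\mathcal B|$, which gives the last claim.

By equations (23)–(28) of [3], the first convex set of BFB contains every $\theta$ such that

$$|\Omega(\theta-\hat\theta)|^2<|\Pi(\xi\circ(z-\Omega\theta)+\zeta)|^2.$$

Here $\xi$ holds the random signs, and $\zeta$ is independent of $(z,\xi)$, standard Gaussian on $\mathcal A$ and zero elsewhere. At the points

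$$\theta_\pm=\hat\theta\pm\sqrt{d_{\mathcal A}/2}\;Pc/\sqrt{c^\top Pc},$$

the left side equals $d_{\mathcal A}/2$. Conditioning on $(z,\xi)$ and applying Anderson's inequality, each point is excluded with probability at most $\mathbb P(|\Pi\zeta|^2\le d_{\mathcal A}/2)$.

The variable $|\Pi\zeta|^2$ is a sum of independent $\chi_1^2$ variables with weights $a_i\in[0,1]$ that add up to $d_{\mathcal A}$. Therefore

$$\mathbb Ee^{-|\Pi\zeta|^2/4}=\prod_i(1+a_i/2)^{-1/2}\le e^{-3d_{\mathcal A}/16}.$$

Markov's inequality bounds each exclusion probability by $e^{-d_{\mathcal A}/16}$. When both points belong to the convex set, so does the segment between them. □

### 8.2 Proof of Theorem 1

Put $\zeta^0=\epsilon_{\mathcal A}$ and $e_j=T_j-\theta^0$. Substituting (2) in (4) gives

$$e_j=\sqrt k\,\Gamma_jY_j,\qquad \Gamma_j=P_j\big[\Omega_{\mathcal A}^\top\ \ \sqrt k\,\Omega_{\mathcal B_j}^\top\big],\qquad Y_j=\begin{bmatrix}k^{-1/2}\sum_{i=0}^{k-1}H_{ji}\zeta^i\\ \epsilon_{\mathcal B_j}\end{bmatrix}. \tag{8}$$

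Note that $\Gamma_j\Gamma_j^\top=P_j$, and that the map $(\zeta^0,\dots,\zeta^{k-1},\epsilon_{\mathcal B})\mapsto(Y_1,\dots,Y_k)$ is orthogonal.

For $s\in\mathcal G$, write $E_s=k^{-1}\sum_js_je_j$ and $\bar s=k^{-1}\sum_js_j$. Then $E_{\mathbf 1}=\bar T-\theta^0$ and $Z_s(\theta^0)=\|E_s\|$.

**Lemma 1** *For every $s\in\mathcal G$, $(s_je_j)_j$ has the same law as $(e_j)_j$.*

**Proof.** It suffices to prove this for $(Y_j)_j$. The lower parts $(\epsilon_{\mathcal B_j})_j$ are sign-invariant by Assumption 1 and are independent of the upper parts.

In Variant I, $s\circ H_i=H_{\pi(i)}$ for a permutation $\pi$. Thus, for all $j$ simultaneously,

$$s_j\sum_iH_{ji}\zeta^i=\sum_iH_{ji}\zeta^{\pi^{-1}(i)}.$$

The $\zeta^i$ are i.i.d., so the joint law of the upper parts is unchanged.

In Variant II, the upper parts are an orthogonal transform of i.i.d. centred Gaussian vectors. They are therefore independent and symmetric. □

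**Coverage.** By Lemma 1, the law of $p(\theta^0)$ is unchanged if $(e_j)$ is replaced by $(S_je_j)$, with $S$ independent and uniform on $\mathcal G$. Condition on $(e_j)$. Since $\mathcal G$ is a group, the multiset $\{\|E_{s\circ S}\|:s\in\mathcal G\}$ does not depend on $S$, and the reference value $\|E_S\|$ is a uniform draw from it.

List the distinct values in decreasing order, with relative frequencies $a_1,a_2,\dots$. The $l$-th value is drawn with probability $a_l$, and then $p=a_1+\dots+a_{l-1}+Ua_l$. Hence $p(\theta^0)$ is uniform on $(0,1)$, and $\mathbb P(p(\theta^0)>\alpha)=1-\alpha$.

**Part (a).** For $i\ge1$, the entries of $H_i$ sum to zero. Thus $Z_{H_i}(\theta)=D_i=\|E_{H_i}\|$ for every $\theta$, and $p(\theta)$ depends only on $u=Z_{\mathbf 1}(\theta)=\|\theta-\bar T\|$.

We have $1\le\lfloor\alpha k\rfloor\le q\le k-1$. If $u$ is below the $q$-th largest $D_i$, then $p\ge(q+U)/k>\alpha$. If it is above, then $p\le(q-1+U)/k\le\alpha$. This identifies the ball.

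If $\rho>R$, at least $\lfloor\alpha k\rfloor\ge\alpha k/2$ of the $D_i$ exceed $R$. Each $D_i$ has the law of $\|E_{\mathbf 1}\|$ by Lemma 1. Markov's inequality gives (5).

**Part (b).** On a ray $\theta=\bar T+uv$, $u\ge0$, we have $Z_{\mathbf 1}=u\|v\|$, while each $Z_s$ is $\|v\|$-Lipschitz in $u$. So $Z_s-Z_{\mathbf 1}$ is nonincreasing in $u$, and hence so is $p$. This proves that $\Theta$ is star-shaped. For the seminorm $|c^\top\theta|$, membership depends only on $c^\top\theta$, so the region is an interval.

Let $\theta\in\Theta$. Since $p(\theta)>\alpha\ge2^{1-k}$, some $s\ne\pm\mathbf 1$ satisfies $Z_s(\theta)\ge Z_{\mathbf 1}(\theta)$. Replacing $s$ by $-s$ if needed, assume $0\le\bar s<1$. Then

$$Z_{\mathbf 1}(\theta)\le\Big\|\bar s(\bar T-\theta)-\frac2k\sum_{j:s_j=-1}(T_j-\bar T)\Big\|\le\bar sZ_{\mathbf 1}(\theta)+(1-\bar s)\max_j\|T_j-\bar T\|.$$

Rearranging gives the bound on $\rho$. □

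### 8.3 Choice of the blocks

**Lemma 2** *(a) If $kh<1/2$, some partition satisfies $P_j\preceq(\sqrt{1-kh}-\sqrt{kh})^{-2}P$ for all $j$.*

*(b) If $k$ is a power of two and $kh\le1/576$, some partition satisfies $P_j\preceq2P$ for all $j$ and $k^{-1}\sum_jP_j\preceq(1+288kh)P$.*

Part (a) applies the barrier method of [18] to the smallest root. For $k=2$, its constant is that of [5]. Part (b) is the usual repeated halving.

**Proof.** Put $v_t=P^{1/2}\Omega_t^\top$, so that $|v_t|^2=h_t$. Define

$$M_0=\sum_{t\in\mathcal A}v_tv_t^\top,\qquad M_j=M_0+k\sum_{t\in\mathcal B_j}v_tv_t^\top.$$

Then $k^{-1}\sum_{j=1}^kM_j=I$, and $P_j=P^{1/2}M_j^{-1}P^{1/2}$ whenever $M_j$ is invertible.

*(a)* Let $\eta=kh$. For each $t\in\mathcal B$, form $w_t\in(\mathbb R^m)^k$ by placing $\sqrt k\,v_t$ in an independently and uniformly chosen block. Add finitely many deterministic vectors $w_t$, of squared norm at most $\eta$, whose outer products sum to $I_k\otimes M_0$. Then

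$$\sum_tw_tw_t^\top=\operatorname{diag}(M_1,\dots,M_k).$$

The matrices $W_t=\mathbb Ew_tw_t^\top$ satisfy $\sum_tW_t=I$ and $\operatorname{tr}W_t\le\eta$.

Say that $u$ is *above the roots* of a polynomial $F$ if $F>0$ at every point entrywise at least $u$. Write $\Phi_F^i=\partial_iF/F$ and $F_0(u)=\det(\sum_tu_tW_t)$. We use the following results from Sections 3–5 of [18], with signs reversed where needed.

1. $F_0$ is real stable, that is, it has no zero with all coordinates in the open upper half-plane. The operators $1\pm\partial_t$ preserve real stability. Fixing all variables but one at real values gives a real-rooted or zero polynomial.
2. The expected characteristic polynomial of $\sum_tw_tw_t^\top$ is $\chi(x)=[\prod_t(1-\partial_t)F_0](x\mathbf 1)$. The outcomes form an interlacing family, so $\chi$ is real-rooted and some outcome has least eigenvalue at least the least root of $\chi$.
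3. Above the roots of a real stable $F$, each $\Phi_F^i$ is nonnegative, and is nonincreasing and convex in every coordinate.

Set

$$\vartheta=\sqrt{\frac\eta{1-\eta}},\qquad d=1-\vartheta,\qquad\varphi=\frac{\vartheta}{1-\vartheta^2},\qquad a=\frac\eta\varphi.$$

Direct computation gives

$$d\varphi<1,\qquad d\Big(1+\frac{\varphi}{1-d\varphi}\Big)=1,\qquad d-a=(\sqrt{1-\eta}-\sqrt\eta)^2. \tag{9}$$

*Claim.* Let $u$ be above the roots of a real stable $F$, with $\Phi^i_F(u)\le\varphi$ for all $i$. Let $u^-$ be obtained by decreasing $u_j$ by $d$, and put $\tilde F=(1+\partial_j)F$. Then $u^-$ is above the roots of $\tilde F$, and $\Phi^i_{\tilde F}(u^-)\le\varphi$ for all $i$.

To prove the claim, take any $u'\ge u$. As a function of the increment of coordinate $j$ from $u'$, the polynomial $F$ has negative real roots $-\ell_1,-\ell_2,\dots$, and

$$\sum_l1/\ell_l=\Phi_F^j(u')\le\varphi.$$

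Hence every $\ell_l\ge1/\varphi>d$. It follows that $u^-$ is above the roots of $F$, and therefore of $\tilde F=F(1+\Phi_F^j)$. Taking $u'=u$ and using (9),

$$1+\Phi_F^j(u^-)=1+\sum_l\frac1{\ell_l-d}\le1+\frac\varphi{1-d\varphi}=\frac1d.$$

Since $\partial_j\Phi_F^i\le0$, this bound and convexity give

$$\Phi^i_{\tilde F}(u^-)=\Phi^i_F(u^-)+\frac{\partial_j\Phi^i_F(u^-)}{1+\Phi^j_F(u^-)}\le\Phi^i_F(u^-)+d\,\partial_j\Phi^i_F(u^-)\le\Phi^i_F(u).$$

The claim follows.

The point $a\mathbf 1$ is above the roots of $F_0$, and $\Phi_{F_0}^t(a\mathbf 1)=\operatorname{tr}W_t/a\le\varphi$. Applying the claim once to each coordinate shows that $(a-d)\mathbf 1$ is above the roots of $\prod_t(1+\partial_t)F_0$. Because $F_0$ is homogeneous,

$$\chi(x)=\pm\Big[\prod_t(1+\partial_t)F_0\Big](-x\mathbf 1).$$

Thus all roots of $\chi$ exceed $d-a$. Some partition therefore has $M_j\succeq(d-a)I$ for all $j$, and (9) gives (a).

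*(b)* By [14], any finite set of vectors admits signs with

$$\Big|\sum_t\pm v_tv_t^\top\Big|\le4\,\Big|\sum_t|v_t|^2v_tv_t^\top\Big|^{1/2}.$$

Use these signs to halve $\mathcal B$ recursively. For a set $S$ at depth $l$, put $M(S)=M_0+2^l\sum_{t\in S}v_tv_t^\top$, so that $M(\mathcal B)=I$. If $|M(S)-I|\le1/2$, each child $S'$ satisfies

$$|M(S')-M(S)|\le4\sqrt{\tfrac32\,2^lh}.$$

The sum of these bounds over $0\le l<\log_2k$ is at most $12\sqrt{kh}\le1/2$. By induction, $|M_j-I|\le12\sqrt{kh}$ for every $j$. Hence $M_j^{-1}\preceq2I$ and

$$M_j^{-1}=2I-M_j+(I-M_j)^2M_j^{-1}\preceq2I-M_j+288kh\,I.$$

Averaging over $j$ completes the proof. □

### 8.4 Proof of Proposition 2

For any Euclidean vectors $u_1,\dots,u_k$,

$$\lambda\Big\{s:\Big|\sum_js_ju_j\Big|>b\sqrt k\,\Big(\sum_j|u_j|^2\Big)^{1/2}\Big\}\le\beta. \tag{10}$$

In Variant I this is Markov's inequality, since $HH^\top=kI$ makes the $\lambda$-mean of $|\sum_js_ju_j|^2$ equal to $\sum_j|u_j|^2$. In Variant II it follows from the Hilbert-space Hoeffding inequality [21], which bounds the tail at $u$ by $2\exp(-u^2/(2\sum_j|u_j|^2))$.

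*Step 1: a pathwise bound.* This step parallels [26, Lemma 6.1]. Let $Q$ be the least number with $\lambda\{s:\|E_s\|>Q\}\le\alpha-\beta$. Taking $u_j=1$ in (10) gives $\lambda\{|\bar s|>b\}\le\beta$.

If $\theta\in\Theta$, then $\lambda\{Z_s(\theta)\ge Z_{\mathbf 1}(\theta)\}>\alpha$. Some $s$ in this set therefore has both $\|E_s\|\le Q$ and $|\bar s|\le b$. For that $s$,

$$Z_{\mathbf 1}(\theta)\le\|E_s+\bar s(\theta^0-\theta)\|\le Q+b\big(\|E_{\mathbf 1}\|+Z_{\mathbf 1}(\theta)\big).$$

Hence

$$(1-b)\rho\le Q+b\|E_{\mathbf 1}\|. \tag{11}$$

*Step 2: a set on which the quantile is small.* Realize $(\zeta^0,\dots,\zeta^{k-1},\epsilon_{\mathcal B})$ as an $L$-Lipschitz image of a standard Gaussian vector $\gamma$. The set

$$\mathcal C=\big\{\gamma:\ \lambda\{s:\|E_s(\gamma)\|>R\}\le\alpha-2\beta\big\}$$

is closed, because each $E_s$ is continuous. By Lemma 1, every $E_s$ has the law of $E_{\mathbf 1}$. Markov's inequality gives

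$$\mathbb P(\gamma\notin\mathcal C)\le\frac{1-\delta/2}{1-\delta/4}\le1-\frac\delta4.$$

Let $\Delta$ be the distance from $\gamma$ to $\mathcal C$. Gaussian concentration gives $\delta/4\le\mathbb P(\Delta=0)\le e^{-(\mathbb E\Delta)^2/2}$. Thus

$$\mathbb E\Delta\le\sqrt{2\ln(4/\delta)}. \tag{12}$$

*Step 3: moving away from that set.* Let $\gamma'\in\mathcal C$ be nearest to $\gamma$, and set

$$u_j=P^{-1/2}\Gamma_j\big(Y_j(\gamma)-Y_j(\gamma')\big).$$

The orthogonality noted after (8) and $\Gamma_j\Gamma_j^\top\preceq\kappa P$ give $\sum_j|u_j|^2\le\kappa L^2\Delta^2$. Also,

$$E_s(\gamma)-E_s(\gamma')=k^{-1/2}P^{1/2}\sum_js_ju_j.$$

By (10), this difference has seminorm at most $bL\sigma\sqrt\kappa\,\Delta$ outside a set of $\lambda$-measure at most $\beta$. Since $\gamma'\in\mathcal C$,

$$Q\le R+bL\sigma\sqrt\kappa\,\Delta.$$

Combining this with (11) and (12) proves (6). □

### 8.5 Proof of Theorem 2

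The function $a\mapsto\mathbb P(|g|>a)$ is log-concave on $[0,\infty)$ and equals 1 at zero. The S-inequality therefore gives

$$\mathbb P(\|G\|>ur_\alpha)\le\alpha^u,\qquad u\ge1. \tag{13}$$

For independent copies $G_1,\dots,G_l$ of $G$, a union bound and integration give

$$\mathbb E\max_{j\le l}\|G_j\|\le r_\alpha\Big(1+\frac{l\alpha}{\ln(1/\alpha)}\Big). \tag{14}$$

By (8), the errors $e_j$ are now independent, with laws $\mathcal N(0,kP_j)$.

*(a)* Take the partition of Lemma 2(a), and put $\kappa=(\sqrt{1-kh}-\sqrt{kh})^{-2}$. The vector $(e_j)_j$ has covariance at most $k\kappa\,I_k\otimes P$. Since $H^\top H=kI$, the vector $(E_{H_i})_i$ has covariance at most $\kappa\,I_k\otimes P$. Since centring is an orthogonal projection, $(T_j-\bar T)_j$ has covariance at most $k\kappa\,I_k\otimes P$.

By Theorem 1, $\rho\le\max_i\|E_{H_i}\|$ in Variant I, and $\rho\le\max_j\|T_j-\bar T\|$ in Variant II. By Jensen's inequality, the mean of a convex function of a centred Gaussian vector cannot decrease when the covariance increases. Now apply (14) with $l=k$.

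*(b)* Suppose that $k$ is a power of two with $kh\le1/576$, and take the partition of Lemma 2(b). Put $\bar\kappa=1+288kh\le3/2$. Then $E_{\mathbf 1}$ is centred Gaussian with covariance $k^{-1}\sum_jP_j\preceq\bar\kappa P$.

For $R=\sqrt{\bar\kappa}\,(1+\delta)r_\alpha$, Anderson's inequality and (13) give

$$\mathbb P(\|E_{\mathbf 1}\|>R)\le\alpha^{1+\delta}\le\alpha2^{-\delta}\le\alpha(1-\delta/2).$$

By (14) with $l=1$, $\mathbb E\|E_{\mathbf 1}\|\le3r_\alpha$. By duality, some linear functional dominated by $\|\cdot\|$ has standard deviation $\sigma$ when applied to $G$. Thus $\mathbb P(\sigma|g|>r_\alpha)\le1/2$, which implies $\sigma\le1.5\,r_\alpha$.

Proposition 2, with $L=1$ and $\kappa=2$, now yields

$$\frac{\mathbb E\rho}{r_\alpha}\le\frac{\sqrt{1+288kh}\,(1+\delta)+3b+3b\sqrt{\ln(4/\delta)}}{1-b} \tag{15}$$

whenever $b<1$. It remains to choose $\delta$ and $k$.

- In Variant I, take $\delta=x^{1/4}$ and the power of two $k\in[1/(\alpha\delta^3),\,2/(\alpha\delta^3))$. Then $kh\le2\delta$ and $b\le\sqrt8\,\delta$.
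- In Variant II, put $\Lambda=\ln(2/\alpha)>1$. Take $\delta=x^{1/3}$ and the power of two $k\in[\Lambda/\delta^2,\,2\Lambda/\delta^2)$. Then $kh\le2\delta$ and $b^2\le2\delta^2(1+\ln(8/\delta))$.

If $x$ is below a small universal constant, then in both cases $k$ is allowed in the variant, $kh\le1/576$ and $b\le1/2$. Substitution in (15) gives the stated bounds. □

### 8.6 Proof of Theorem 3

We adapt the two-cluster argument of [26, Theorem 5.1], which is credited there in part to Lanke. Here the prior is proper and the set need not be equivariant.

Put $a=1-\alpha2^{n-1}$, which is positive because $n<\log_2(2/\alpha)$. Let $\gamma\sim\mathcal N(0,I_n)$ be independent of $\theta^0$, and define

$$\psi(v)=\mathbb P\big(\theta^0+v\in I(\theta^0\mathbf 1+\gamma)\big).$$

By Fubini's theorem, the expected length under Gaussian noise is $\int\psi$.

For $u\ge0$, the total variation distance between $\mathcal N(\pm u,\tau^2)$ and $\mathcal N(0,\tau^2)$ is at most $u/\tau$. Therefore

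$$\mathbb P\big(\theta^0\in I((\theta^0\pm u)\mathbf 1+\gamma)\big)\le\psi(\mp u)+u/\tau.$$

Apply the coverage requirement to $\nu_t=us_t+\gamma_t$, with independent fair signs $s_t$. Keeping only the two events on which all signs agree,

$$\alpha\ge2^{-n}\big(2-\psi(u)-\psi(-u)-2u/\tau\big).$$

Thus $\psi(u)+\psi(-u)\ge2(a-u/\tau)$. Integrating over $0\le u\le a\tau$ gives $\int\psi\ge a^2\tau$. □

### 8.7 Proof of Corollary 1

Put $f^0=f$ and $F_j=\sum_{i\ge0}H_{ji}f^i$. From (7),

$$T_j-f=-F_j+S_jF_j(X_j)+S_j\nu_{(j)}.$$

This is linear in $(F_j,\nu_{(j)})$, so Lemma 1 holds with the same proof. The rest of Section 8.2 uses only seminorm properties. Hence Theorem 1 holds on $C(\mathcal X)$, and so does the pathwise bound (11).

For Theorem 2, choose increasing finite grids that contain the inputs and have dense union. On a grid with kernel matrix $K_l$, represent $f$ as $K_l^{1/2}\theta^0$ with $\theta^0\sim\mathcal N(0,I)$. Use the seminorm $\max_x|(K_l^{1/2}\theta)(x)|/w(x)$.

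This is an instance of (2). Its noise leverages are $\operatorname{Var}G(x_t)$, its Bayesian radius is at most $r_\alpha$, and its block estimates correspond to the restrictions of (7). There are finitely many partitions, so along a subsequence of grids Theorem 2 uses the same one.

Sections 8.4 and 8.5 bound $\mathbb E\rho$ through the mean of one of the majorants

$$\max_i\|E_{H_i}\|,\qquad\max_j\|T_j-\bar T\|,\qquad\frac{Q+b\|E_{\mathbf 1}\|}{1-b}.$$

Each is a continuous function of finitely many norms. By path continuity, its grid version converges to its version on $\mathcal X$. Fatou's lemma transfers the bounds.

Finally, a Gaussian process with continuous paths is mean-square continuous. Given $\eta>0$, cover $\mathcal X$ by finitely many non-empty open sets on each of which $\mathbb E(f(x)-f(x'))^2\le\eta$. Suppose such a set $V$ contains $n_V$ inputs. Under standard Gaussian noise, the average of their outputs predicts $f(x)$, for $x\in V$, with mean square error at most $\eta+1/n_V$. The posterior variance is no larger. Since every $n_V\to\infty$ and $\eta$ is arbitrary, $\sup_x\operatorname{Var}G(x)\to0$. Theorem 2(b) then gives the last claim. □
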